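# Phase Structure of XX0 Spin Chain with Random Couplings and Lifshitz Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the imaginary-time return amplitude of a block of magnons in the periodic XX0 chain whose couplings are independent, identically distributed, bounded, and bounded away from zero. The time is large, and the lengths of the block and of the ring are proportional to it. First, we express the quenched free energy by a variational problem built from the density of states and the Lyapunov exponent. Second, we show that for every non-constant law of the couplings the phase diagram keeps the four regions of the uniform chain, but all four walls become of infinite order. At distance $\delta$ beyond a wall, the singular part of the free energy is nonzero and smaller than every power of $\delta$. If the largest coupling has positive probability, it equals $\exp(-(c+o(1))/\sqrt\delta)$, and we identify $c$. Finally, for a mixture of strong and weak bonds we compute the meeting point of the walls in the limit of rare strong bonds. It differs from that of the pure weak chain.

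## 1. Introduction

The XX0 chain is the simplest Heisenberg chain, and its magnons move as nonintersecting random walkers [1]. On the infinite chain, the return amplitude of a block of $N_f$ adjacent magnons after an imaginary time $t$ is the Gross–Witten–Wadia matrix integral [1, 2]. It therefore has a third-order phase transition at $t=N_f$ [3, 4].

Saeedian and Zahabi [5] considered the same amplitude on a ring of $N$ sites. From the Tracy–Widom asymptotics of Baik and Liu [6] they obtained a diagram with four regions. These are distinguished by whether part of the block stays frozen and whether part of the vacuum stays intact. The corresponding discrete matrix model also occurs in Chern–Simons theory [7]. In [5] strong and weak coupling are treated separately, and the transitions are expected not to depend on microscopic details. Pallister, Gangardt and Abanov [8] likewise argue that the third-order transition survives interactions.

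We ask what becomes of this diagram when strong and weak bonds are mixed at random in one chain. We allow independent couplings with any common non-constant law of compact support in $(0,\infty)$. The four regions survive, but none of the four walls is of finite order, however weak the disorder. If the largest coupling has probability $w\in(0,1)$, the cubic singularity $\delta^3$ is replaced by

$$\exp\Big(-(1+o(1))\,\pi\,|\log w|\sqrt{\frac{s}{2\delta}}\,\Big).$$

Here $s>0$ is the slope, at the edge of the spectrum, of the solution of a variational problem.

Essential singularities caused by rare regions go back to Griffiths [9] and to McCoy and Wu [10]. The closest rigorous work that we know is that of Moulard and Toninelli [11] on dimers with layered disorder on a torus. They find an essential singularity inside the liquid phase, while the exponent at the liquid–frozen boundary is unchanged. Our transitions are created by the boundary state and have a different source, the Lifshitz tail of the one-magnon spectrum.

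Our variational problem is of a known type. For an open chain with the block at one end, the amplitude is a tau function of the Toda lattice, whose continuum limit is a constrained energy problem [12]. Logarithmic energies with an extra local quadratic term describe soliton gases [13]. They also underlie the effective velocities and the hydrodynamics of the Toda lattice with random data [14, 15]. We claim no novelty for this structure, and we include a short proof of the open-chain asymptotics in the form that we need.

Three further steps lead to the phase structure. We reduce the random ring, which has no reflection symmetry, to two open chains by a discrete Prékopa–Leindler inequality [16]. We prove that the maximizer is monotone in the energy, by a nodal-domain argument of the kind used for planar harmonic mappings [17]. We then show that its slope at the spectral edge is positive and finite, which turns the Lifshitz tail into the singularity of the free energy.

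Section 2 defines the model and the variational problem. Section 3 contains the results and their derivation. Section 4 interprets them, and Section 5 lists open questions. Three appendices prove the auxiliary statements.

## 2. XX0 spin chain with random couplings and random Jacobi matrices

### 2.1. The spin chain and its partition function

Throughout, the couplings $\Delta_i$ are independent, with a common law of compact support in $(0,\infty)$. After rescaling time, the largest point of the support is $1$. We put $w=\mathbb P(\Delta_i=1)$, so the law is non-constant exactly when $w<1$. The Hamiltonian is

$$\hat H=-\frac12\sum_{i\in\mathbb Z/N\mathbb Z}\Delta_i\,\big(\sigma_i^+\sigma_{i+1}^-+\sigma_i^-\sigma_{i+1}^+\big).\tag{1}$$

Let $|B\rangle$ be the state with $N_f$ adjacent spins down and all other spins up. As in [5], the partition function is

$$\mathcal Z_N=\langle B|e^{-t\hat H}|B\rangle .\tag{2}$$

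We write $\mathcal Z_\infty$ for the same amplitude on $\mathbb Z$. The asymptotic limit is

$$t\to\infty,\qquad \frac{N_f}{t}\to p,\qquad \frac{N-N_f}{t}\to q,\qquad p,q\in(0,\infty).\tag{3}$$

The variables of [5] are $\tau=1/p$ and $n^{-1}=1+q/p$. We normalize free energies by $t^2$ instead of $N_f^2$.

### 2.2. Density of states and Lyapunov exponent

Put $a_i=\Delta_i/2$ and $\log\bar a=\mathbb E\log a_i$. Let $J_M$ be the $M\times M$ Jacobi matrix with zero diagonal and off-diagonal entries $a_1,\dots,a_{M-1}$. Almost surely its normalized eigenvalue counting measure converges to a deterministic even measure $\nu$, the density of states [18, Ch. 5].

The support of $\nu$ is $[-1,1]$. Indeed $\|J_M\|\le1$, while long runs of couplings close to $1$ have positive frequency and carry approximate eigenvectors at every energy in $[-1,1]$.

For bounded $g$ and $z\in\mathbb C$ define

$$U^g(z)=\int\log|z-E|\,g(E)\,d\nu(E),\qquad \gamma(z)=U^1(z)-\log\bar a .\tag{4}$$

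By the Thouless formula [18, Ch. 5], $\gamma(z)$ is the top Lyapunov exponent of the independent unimodular matrices $\begin{pmatrix}z/a_i&-1/a_i\\ a_i&0\end{pmatrix}$. Hence $\gamma\ge0$. The top exponent of a compactly supported law on $GL(2,\mathbb C)$ is continuous under weak convergence of laws with converging supports [19, Theorem B]. Hence $\gamma$ is continuous on $\mathbb C$.

By Dini's theorem, $\int\log\max(|z-E|,\eta)\,d\nu(E)\to U^1(z)$ locally uniformly as $\eta\downarrow0$. It follows that $\nu$ has no atoms, that every $U^g$ is continuous, and that

$$\sup_{z\in[-1,1]}\int_A\big|\log|z-E|\big|\,d\nu(E)\to0\qquad\text{as }\nu(A)\to0.\tag{5}$$

Disorder enters through the following lemma. Its second part is the classical Lifshitz tail [20]. A proof for our matrices is in Appendix B.

**Lemma 1.** *If the law is non-constant, then $\gamma(1)>0$ and*

$$\lim_{\varepsilon\downarrow0}\sqrt{2\varepsilon}\,\log\nu[1-\varepsilon,1]=\pi\log w\in[-\infty,0).\tag{6}$$

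*In particular, every power of $(1-E)^{-1}$ is $\nu$-integrable.*

### 2.3. Variational problem

For bounded $v$ put

$$\mathcal S(v)=\int E\,v\,d\nu-\frac12Q(v),\qquad Q(v)=\frac12\iint\log\frac{|E-E'|}{\bar a}\,\big(v(E)-v(E')\big)^2d\nu\,d\nu .\tag{7}$$

Both functionals are unchanged when a constant is added to $v$. If $\int v\,d\nu=0$, then

$$Q(v)=\int\gamma v^2\,d\nu-\iint\log|E-E'|\,v(E)v(E')\,d\nu\,d\nu\ \ge\ \int\gamma v^2\,d\nu .\tag{8}$$

The inequality is strict for $v\ne0$, because a nonzero signed measure of total mass zero has positive logarithmic energy [21, Lemma I.1.8]. Define

$$\mathcal F(p,q)=\max\Big\{\mathcal S(v):\ -p\le v\le q,\ \int v\,d\nu=0\Big\}.\tag{9}$$

The admissible set is weakly compact in $L^2(\nu)$, and $\mathcal S$ is norm-continuous and strictly concave on it. So the maximizer exists and is unique. It is nonzero, since $\mathcal S(cE)>0$ for small $c>0$. The map $v(E)\mapsto-v(-E)$ gives the particle–hole symmetry $\mathcal F(p,q)=\mathcal F(q,p)$.

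We also use the regularization $\mathcal S_\varepsilon=\mathcal S-\frac\varepsilon2\operatorname{Var}_\nu$, with $\varepsilon\ge0$. Fix $L=p+q$, write $u=p+v$, and set

$$G_\varepsilon(p)=\max\Big\{\mathcal S_\varepsilon(u):\ 0\le u\le L,\ \int u\,d\nu=p\Big\}.$$

Then $G_0(p)=\mathcal F(p,q)$ and $|G_\varepsilon-G_0|\le\varepsilon L^2/2$. The function $G_\varepsilon$ is concave and satisfies $0\le G_\varepsilon(p)\le\min(p,L-p)$, so it is Lipschitz on $[0,L]$.

If $\lambda$ is a supergradient of $G_\varepsilon$ at $p$, the maximizer $u$ also maximizes $\mathcal S_\varepsilon(u)-\lambda\int u\,d\nu$ over all $0\le u\le L$. With

$$\Phi(z)=\operatorname{Re}z+U^v(z)-\lambda,\tag{10}$$

the first-order conditions are, $\nu$-almost everywhere,

$$\Phi\le(\gamma+\varepsilon)v\ \text{ where }v<q,\qquad \Phi\ge(\gamma+\varepsilon)v\ \text{ where }v>-p.\tag{11}$$

For $\varepsilon>0$ they show that $v$ has a continuous version on $\mathbb R$, namely

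$$v=\max\Big(-p,\ \min\Big(q,\ \frac{\Phi}{\gamma+\varepsilon}\Big)\Big).\tag{12}$$

## 3. New results for free energy and phase structure

We first identify the free energy with (9). We then study the maximizer and read off the phase diagram and the order of the transitions.

### 3.1. Free energy of the finite and the infinite chain

**Theorem 1.** *For every law as in Section 2.1, constant or not, we have in the limit (3)*

$$t^{-2}\log\mathcal Z_N\to\mathcal F(p,q),\qquad t^{-2}\log\mathcal Z_\infty\to\mathcal F(p,\infty):=\sup_q\mathcal F(p,q),\tag{13}$$

*in probability and in $L^1$. Moreover, $\mathcal F(p,q)=\mathcal F(p,\infty)$ for $q\ge8$.*

*Proof.* Appendix A cuts the ring into two open chains with amplitudes $Y^{\rm L}$ and $Y^{\rm R}$. By Proposition C, both $t^{-2}\log Y^{\rm L}$ and $t^{-2}\log Y^{\rm R}$ converge in probability to $\frac12\mathcal F(p,q)$. Proposition A(a) then gives the first limit. By Proposition A(b), with high probability

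$$\mathcal F(p,q)-o(1)\le t^{-2}\log\mathcal Z_\infty\le\mathcal F(p,8)+o(1)$$

for each $q$. Since $\mathcal F$ is nondecreasing in $q$, this gives the second limit and the last assertion. Convergence in $L^1$ follows from $0\le\log\mathcal Z\le N_ft$. ∎

Let $v_p$ be the maximizer for $(p,8)$. By Theorem 1 it is the maximizer for every $q\ge8$. Define

$$q_c(p)=\operatorname*{ess\,sup}v_p\in(0,8].$$

Uniqueness of the maximizer shows that $\mathcal F(p,q)=\mathcal F(p,\infty)$ if and only if $q\ge q_c(p)$. Taking $q=9$ in (11) gives a function $\Phi_p$ of the form (10) such that, $\nu$-almost everywhere,

$$\Phi_p\le\gamma v_p,\qquad\text{with equality where }v_p>-p.\tag{14}$$

By symmetry, $v_p$ is the same odd function $v_\infty$ for all $p\ge8$. It maximizes $\mathcal S$ among all bounded functions. We put $p_*=\operatorname{ess\,sup}v_\infty$, and "$p=\infty$" will mean any $p\ge8$.

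*The uniform chain.* For $\Delta_i\equiv1$, the measure $\nu$ is the arcsine law and $\gamma=0$ on $[-1,1]$. With $E=\cos\theta$, problem (9) is the Gross–Witten problem with a cap on the density, studied in [7]. The solution of [3] is $v_p=E$ for $p\ge1$, and $p+v_p=\sqrt{(1+E)(E+2p-1)_+}$ for $p<1$. Thus

$$p_*=1,\qquad q_c(p)=2\sqrt p-p\quad(p<1),\qquad \mathcal F(\infty,\infty)-\mathcal F(\infty,1-\delta)\sim\delta^3/6 .$$

This reproduces three of the four walls in [5]. By particle–hole symmetry the fourth is $N=2\sqrt{(N-N_f)t}$. It replaces the second-order wall $\tau=1$, $n^{-1}<2$ of [5]: for $q<1$, the free energy does not depend on $p$ near $p=1$. That wall came from using the Tracy–Widom tail outside its range of validity.

### 3.2. The maximizer and its slope at the spectral edge

**Lemma 2.** *The maximizer in (9) has a nondecreasing version.*

*Proof.* First let $\varepsilon>0$, and let $v$ be the function (12). Suppose that $E_1<E_2$ and $v(E_1)>c>v(E_2)$. Then $-p<c<q$. Consider

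$$\Psi(z)=\Phi(z)-c\,(\gamma(z)+\varepsilon)=\operatorname{Re}z+U^{v-c}(z)+\text{const}.$$

This function is continuous, and $\Psi(\bar z)=\Psi(z)$. On the real axis it has the sign of $v-c$, by (12). Its Laplacian is the measure $2\pi(v-c)\nu$. So $\Psi$ is subharmonic on $\{\Psi>0\}$ and superharmonic on $\{\Psi<0\}$. By the maximum principle, neither set has a bounded component.

For large $R$ and $0<\theta<\pi$,

$$\partial_\theta\Psi(Re^{i\theta})=-R\sin\theta+\int\frac{RE\sin\theta}{|Re^{i\theta}-E|^2}\,(v-c)\,d\nu<0 .$$

Join $E_1$ to the circle $|z|=R$ inside $\{\Psi>0\}$, and join $E_2$ to it inside $\{\Psi<0\}$. By reflection, both paths can be taken in the closed upper half-disc. Let them end at $Re^{i\theta_1}$ and $Re^{i\theta_2}$. The last display forces $\theta_1<\theta_2$.

The points $E_1,E_2,Re^{i\theta_1},Re^{i\theta_2}$ then lie in this cyclic order on the boundary of the half-disc. So the two paths meet, which is impossible. Hence $v$ is nondecreasing.

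As $\varepsilon\downarrow0$, a subsequence of these monotone functions converges pointwise on $[-1,1]$. By dominated convergence, the limit is admissible and maximizes $\mathcal S$. ∎

**Lemma 3.** *Let the law be non-constant. There is $E_0<1$ such that $v_p$ has a version equal to $\Phi_p/\gamma>0$ on $[E_0,1]$. It satisfies $v_p(1)=q_c(p)$, and its left derivative at $1$ is*

$$s(p)=\frac1{\gamma(1)}\Big(1-\int\frac{q_c(p)-v_p(E)}{1-E}\,d\nu(E)\Big)\in(0,\infty).\tag{15}$$

*Proof.* By Lemmas 1 and 2, both $\gamma$ and $v_p$ are positive on some interval $[E_0,1]$. There (14) gives $v_p=\Phi_p/\gamma$ almost everywhere. Since $\nu$ has full support, this continuous function is nondecreasing on $[E_0,1]$, and its value at $1$ is $q_c=q_c(p)$.

The positive measure $\sigma=(q_c-v_p)\nu$ has mass $q_c>0$. By Lemma 1 it integrates all powers of $(1-E)^{-1}$. The function

$$\Psi(z)=q_c\gamma(z)-\Phi_p(z)=-\operatorname{Re}z+\int\log|z-E|\,d\sigma(E)+\text{const}$$

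equals $\gamma\,(q_c-v_p)\ge0$ on $[E_0,1]$ and vanishes at $1$. Put $\varphi(r)=\log|1-r|+r$ and $\kappa=1-\int(1-E)^{-1}d\sigma$. Then

$$\Psi(1-\varepsilon)=\kappa\varepsilon+\mathcal R(\varepsilon),\qquad \mathcal R(\varepsilon)=\int\varphi\Big(\frac{\varepsilon}{1-E}\Big)\,d\sigma(E).$$

For all $r\ge0$ we have $\varphi(r)\le-r^2/2+3r^3$ and $\int_0^r|\varphi|\le Cr^3$. Hence, for some $c>0$,

$$\mathcal R(\varepsilon)\le-c\varepsilon^2+C\varepsilon^3,\qquad\int_0^\varepsilon|\mathcal R|\le C\varepsilon^3 .$$

By the first bound, $\mathcal R(\varepsilon)<0$ for small $\varepsilon$. Since $\Psi(1-\varepsilon)\ge0$, this forces $\kappa>0$. It also gives $q_c-v_p(1-\varepsilon)\le(\kappa/\gamma(1)+o(1))\varepsilon$.

Fix $\eta\in(0,1)$. By the second bound, some $\varepsilon'\in[(1-\eta)\varepsilon,\varepsilon]$ has $|\mathcal R(\varepsilon')|\le C\varepsilon^2/\eta$. Monotonicity gives

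$$q_c-v_p(1-\varepsilon)\ge\frac{\Psi(1-\varepsilon')}{\gamma(1-\varepsilon')}\ge\Big(\frac{(1-\eta)\kappa}{\gamma(1)}-o(1)\Big)\varepsilon .$$

Letting $\eta\downarrow0$ proves (15). ∎

### 3.3. Phase structure

**Theorem 2.** *Let the law be non-constant. Then $q_c$ is nondecreasing, $q_c(p)=p_*$ for $p\ge p_*$, and $p<q_c(p)\le p_*$ for $p<p_*$.*

*Proof.* For $p\ge p_*$ the function $v_\infty$ is admissible, so $v_p=v_\infty$.

Let $p<p'$. At almost every point where $v_p<v_{p'}$ we have $v_{p'}>-p'$, so (14) gives $\Phi_p\le\gamma v_p\le\gamma v_{p'}=\Phi_{p'}$. Thus $v_p\ge v_{p'}$ almost everywhere on $\{\Phi_p>\Phi_{p'}\}$. It follows that $(\Phi_p-\Phi_{p'})_+$ is subharmonic on $\mathbb C$. It is bounded because both maximizers have mean zero, so it is constant.

If the constant were positive, taking Laplacians would give $v_p=v_{p'}$. Lemma 3 would then give $\Phi_p(1)=\Phi_{p'}(1)$, a contradiction. Hence $\Phi_p\le\Phi_{p'}$, and evaluation at $1$ gives $q_c(p)\le q_c(p')$.

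Finally, suppose that $q_c(p)\le p$. Then $v_p$ is the maximizer for $(p,p)$, so it is odd. By Lemma 3, $0<v_p<p$ on $(E_0,1)$. Equality in (14) therefore holds on this interval and on its mirror image. As $\Phi_p+\lambda$ and $\gamma v_p$ are odd, we get $\lambda=0$. Now $\Phi_p-\gamma v_p$ is odd and nonpositive, so it vanishes. Thus $v_p$ is a critical point of the concave functional $\mathcal S$. Hence $v_p=v_\infty$ and $p\ge p_*$. ∎

The graph $q=q_c(p)$ and its mirror image meet only at $(p_*,p_*)$, which splits them into four walls. They separate four nonempty regions, labelled as in [5].

| Region | Conditions | Free energy |
|---|---|---|
| I | $q<q_c(p)$, $\ p\ge q_c(q)$ | $\mathcal F(\infty,q)$ |
| II | $p\ge p_*$, $\ q\ge p_*$ | $\mathcal F(\infty,\infty)$ |
| III | $q<q_c(p)$, $\ p<q_c(q)$ | less than both $\mathcal F(p,\infty)$ and $\mathcal F(\infty,q)$ |
| IV | $q\ge q_c(p)$, $\ p<q_c(q)$ | $\mathcal F(p,\infty)$ |

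### 3.4. Order of the transitions

Fix $p\in(0,\infty]$ and shorten the ring past the wall. The singular part of the free energy is

$$D(\delta)=\mathcal F(p,\infty)-\mathcal F\big(p,\,q_c(p)-\delta\big),$$

which vanishes for $\delta\le0$. This describes the walls I/II and III/IV. Exchanging $p$ and $q$ gives the wall I/III and the wall II/IV. The last of these is the Gross–Witten transition of the infinite chain.

**Theorem 3.** *Let the law be non-constant. As $\delta\downarrow0$,*

$$D(\delta)\sim\frac{\gamma(1)}2\int\big(v_p-q_c(p)+\delta\big)_+^2\,d\nu>0,\tag{16}$$

*and, with $s(p)$ given by (15),*

$$\lim_{\delta\downarrow0}\sqrt\delta\,\log D(\delta)=\pi\sqrt{\frac{s(p)}2}\,\log w .\tag{17}$$

*For $w=0$ the limit is $-\infty$. In all cases the four walls are of infinite order, in the sense that $0<D(\delta)=O(\delta^k)$ for every $k$.*

*Proof.* Write $v=v_p$, $s=s(p)$, $q=q_c(p)-\delta$ and $g=(v-q)_+$. By Lemmas 2 and 3, the support of $g$ is an interval $I_\delta=[1-(1+o(1))\delta/s,\,1]$. For every $\tilde v$ admissible for $(p,q)$,

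$$\mathcal S(v)-\mathcal S(\tilde v)=\int(\gamma v-\Phi_p)(\tilde v-v)\,d\nu+\frac12Q(\tilde v-v).\tag{18}$$

The first term is nonnegative by (14). Since $|\tilde v-v|\ge g$, inequality (8) gives $D(\delta)\ge\frac12\int\gamma g^2d\nu$.

For the upper bound, fix a closed interval $I\subset(E_0,1)$ of positive length. Put

$$\psi=\mathbf 1_I/\nu(I),\qquad m=\int g\,d\nu,\qquad\tilde v=v-g+m\psi .$$

Since $\max_Iv<q_c(p)$, the function $\tilde v$ is admissible for small $\delta$. It differs from $v$ only on $[E_0,1]$, so the first term of (18) vanishes. Therefore

$$2D(\delta)\le Q(g-m\psi)=\int\gamma g^2d\nu-\iint\log|E-E'|\,g(E)g(E')\,d\nu\,d\nu+O(m^2).$$

The double integral is $o(\int g^2d\nu)$, by (5) with $A=I_\delta$ and the inequality $2g(E)g(E')\le g(E)^2+g(E')^2$. Also $m^2\le\nu(I_\delta)\int g^2d\nu$. Continuity of $\gamma$ now gives (16).

For fixed $\eta\in(0,1)$ and small $\delta$, Lemma 3 gives

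$$\Big(\frac{\eta\delta}2\Big)^2\nu\Big[1-\frac{(1-\eta)\delta}s,\,1\Big]\le\int g^2d\nu\le\delta^2\,\nu\Big[1-\frac{(1+\eta)\delta}s,\,1\Big].$$

Apply (6) and let $\eta\downarrow0$ to obtain (17). ∎

### 3.5. Mixture of strong and weak couplings

Let $\Delta_i=1$ with probability $w$ and $\Delta_i=\Delta_0$ otherwise, where $\Delta_0=1/\cosh y$ and $y>0$. With no strong bonds at all, the walls meet at $p=q=\Delta_0$. An arbitrarily small density of strong bonds moves this point by a finite amount.

**Theorem 4.** *For this law,*

$$\lim_{w\downarrow0}p_*=\frac{\tanh y}{y}>\Delta_0,\qquad \lim_{w\downarrow0}s(\infty)=\frac{y\coth y-1}{y^2}.\tag{19}$$

*Proof.* Within this proof, a subscript shows the value of $w$. By the rank inequality, $\nu_w$ converges weakly to the arcsine law $\nu_0$ on $[-\Delta_0,\Delta_0]$. Also $\bar a\to\Delta_0/2$. For $\nu_0$, the function $\gamma$ vanishes on the support and the unconstrained maximizer is $E$.

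Let $f_w$ be the unconstrained maximizer $v_\infty$ for $\nu_w$. Since $|f_w|\le8$, every weak limit point of $f_w\nu_w$ has the form $f\nu_0$, with $f$ bounded and of mean zero. The logarithmic energy of a measure $\sigma$ of mass zero is $\int_0^\infty|\hat\sigma(\xi)|^2d\xi/\xi$. So (8) and Fatou's lemma give $\limsup\mathcal S_w(f_w)\le\mathcal S_0(f)$ along the subsequence.

On the other hand, $\mathcal S_w(f_w)\ge\mathcal S_w(E)\to\mathcal S_0(E)$, because the integrand in (7) is continuous for $v=E$. Hence $f=E$, and $f_w\nu_w\to E\,\nu_0$.

The bound (B.1), with a fixed $K\ge1/(1-\Delta_0)$, is uniform in $w\le\frac12$. So $\log(1-E)$ and $(1-E)^{-1}$ are uniformly integrable. Oddness of $f_w$ gives $\lambda=0$. The arcsine integrals then yield

$$\gamma(1)\to y,\qquad \Phi_\infty(1)\to\tanh y,\qquad\int\frac{d\nu_w}{1-E}\to\coth y,\qquad\int\frac{f_w\,d\nu_w}{1-E}\to\coth y-1 .$$

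Insert these in $p_*=\Phi_\infty(1)/\gamma(1)$ and in (15). The inequality in (19) is $\sinh y>y$. ∎

## 4. Interpretation of the phase structure

This section is heuristic and is not used in any proof.

In the random chain, one-magnon states are localized. A magnon that leaves the block for a state of energy $E$ at distance $x$ pays about $e^{-2x\gamma(E)}$ for the round trip. It gains $e^{t\Phi(E)}$, where $\Phi$ includes the repulsion of the other magnons. The move is favourable up to the distance $x=t\,v(E)/2$. Negative values of $v$ describe holes entering the block in the same way.

By Lemma 2, the magnons that travel farthest occupy the highest states. These live on long runs of strong bonds. A run of length $R$ has frequency of order $w^R$ and top energy about $1-\pi^2/(2R^2)$. Such runs fix the position of the wall however rare they are, which explains Theorem 4.

Just beyond the wall, the finite size of the ring affects only the states with $v(E)>q$, that is, with $1-E<\delta/s$. They require runs of length $R>\pi\sqrt{s/(2\delta)}$, and the frequency $w^R$ of these runs is the exponential in (17).

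The regions keep the meaning proposed in [5]. Part of the block stays frozen in I and II, and part of the vacuum stays intact in II and IV. In the random chain, however, the front that invades a frozen region is an extremely dilute gas of trapped magnons or holes. The first contact of two such fronts costs almost nothing.

## 5. Discussions and future studies

For independent couplings with a common non-constant law of compact support in $(0,\infty)$, we have obtained the free energy, the four regions, and the singularity at each wall. The division into four regions is stable under disorder, while the order of the transitions is not.

Theorem 3 describes the free energy at the walls. We have not proved that it is smooth inside regions I, III and IV, where its regularity should depend on that of $\nu$.

We have also not studied the critical window, in which the uniform chain is governed by the Tracy–Widom distribution [5, 6]. For $0<w<1$, the longest run of strong bonds in a sample has length of order $\log t$. This suggests a finite-size shift of the wall of order $(\log t)^{-2}$, and a crossover that depends on the sample.

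Finally, (16) suggests that quasi-periodic couplings, whose density of states can have a power-law edge, may give finite orders other than three.

## Appendix A. Dynamics of the random XX0 chain and nonintersecting walks

Let $h_i(s)$ be the net number of magnons that have crossed bond $i$, from site $i$ to site $i+1$, by time $s$. It is a right-continuous path on $[0,t]$ with steps $\pm1$ and $h_i(0)=0$. Give a path with $j$ prescribed steps at times $s_1<\dots<s_j$ the weight $a_i^j\,ds_1\cdots ds_j$. This measure is $e^{2a_it}$ times the law of a continuous-time simple random walk. "Mass" refers to the product of these measures over the bonds.

Let $b_i\in\{0,1\}$ be the initial occupation of site $i$. Expanding $e^{-t\hat H}$ shows that $\mathcal Z_N$ is the mass of the histories that satisfy, at every site $i$,

$$b_i+h_{i-1}(s)-h_i(s)\in\{0,1\}\ \text{ for all }s,\qquad h_{i-1}(t)=h_i(t).\tag{A.1}$$

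The history without jumps gives $\mathcal Z_N\ge1$.

Put $l=\lfloor(N_f-1)/2\rfloor$ and $M=l+\lfloor(N-N_f-1)/2\rfloor$. The right segment consists of the last $l$ sites of the block and the next $M-l$ sites. The left segment is its mirror image. One or two sites separate the segments at each junction. Thus they touch disjoint sets of $M+1$ bonds, and at most two bonds remain.

Let $Y^{\rm R}$ and $Y^{\rm L}$ be the amplitudes of the segments as open chains. By the Karlin–McGregor formula, each is distributed as

$$Y_l=\det\big[(e^{tJ_M})_{ij}\big]_{i,j=1}^l .\tag{A.2}$$

**Proposition A.** *In the limit (3):*

*(a) $Y^{\rm L}Y^{\rm R}\le\mathcal Z_N$, and for every $\eta>0$ we have $\mathcal Z_N\le(Y^{\rm R})^2e^{\eta t^2}$ with probability tending to one.*

*(b) $Y^{\rm L}Y^{\rm R}\le\mathcal Z_\infty\le2^{N_f}\mathcal Z_{N_f+2\lceil4t\rceil}$, where the ring is made by closing a piece of the infinite chain centred on the block.*

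*Proof.* Both lower bounds follow by keeping only the histories whose jumps all occur inside the two segments.

For the upper bound in (a), number the bonds touching each segment $0,\dots,M$, starting from the middle of the block. Count crossings in this direction. For a pair $g=(g_0,g_M)$ of right-continuous step functions, let $Y(g,r)$ be the mass of the $(h_0,\dots,h_M)$ that satisfy (A.1) at sites $1,\dots,M$ together with

$$|h_0-g_0|\le r,\qquad|h_M-g_M|\le r\qquad\text{on }[0,t].$$

*Step 1: finitely many boundary profiles suffice.* Fix a small $\delta>0$ and divide $[0,t]$ into $k$ equal intervals. By (A.1), heights at adjacent bonds differ by at most one. Suppose that some $h_i$ varies by more than $\delta t$ within one interval. Then every bond within distance $\delta t/4$ of it jumps at least $\delta t/2$ times there. So the interval contains at least $\delta^2t^2/8$ jumps.

By Markov's inequality applied to $k^{\#\text{jumps}}$ in each interval, such histories have mass at most $k\cdot k^{-\delta^2t^2/8}e^{2Nt}$. This tends to zero if $k=k(\delta)$ is large. Similarly, histories with more than $3Nt$ jumps in total have mass at most $e^{-(3-e)Nt}$. In all remaining histories some bond jumps at most $3t$ times, so $|h_i|\le3t+N$ for every $i$.

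Let $\mathcal G$ be the set of pairs $g$ that are constant on each interval, with values in $\delta t\,\mathbb Z$ of modulus at most $4t+N$. Its cardinality is bounded as $t\to\infty$. In each remaining history, the boundary heights of the right segment are within $2\delta t$ of some $g\in\mathcal G$. Those of the left segment are then within $2\delta t+2$ of $-g$. Dropping (A.1) at the junction sites, we get for large $t$

$$\mathcal Z_N\le2e^{2t}\sum_{g\in\mathcal G}Y^{\rm R}(g,r)\,Y^{\rm L}(-g,r),\qquad r=\lceil3\delta t\rceil .\tag{A.3}$$

*Step 2: self-averaging.* Regard $X=\log(Y(g,r)+e^{-Nt})$ as a function of the variables $\theta_i=\log a_i$. Since $Y(g,r)$ is a power series in the $a_i$ with nonnegative coefficients, $X$ is convex and nondecreasing. For all $\theta$,

$$-Nt\le X(\theta)\le\log2+2t\sum_ie^{\theta_i}.$$

Shift all the $\theta_i$ by $1$, or one of them by $\log t$. Convexity gives, at the actual couplings,

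$$\sum_i\partial_iX\le Ct^2,\qquad 0\le\partial_iX\le Ct^2/\log t .$$

Let $X^{(i)}$ be obtained by resampling $\theta_i$. The $\theta_i$ are bounded, so the Efron–Stein inequality and convexity give

$$\operatorname{Var}X\le\sum_i\mathbb E\,(X-X^{(i)})_+^2\le C\,\mathbb E|\nabla X|^2\le Ct^4/\log t .$$

The variables $Y^{\rm L}(-g,r)$ and $Y^{\rm R}(-g,r)$ have the same law, and $Y^{\rm R}(g,r)\le e^{Nt}$. Hence, with an error $o(t^2)$ in probability,

$$Y^{\rm R}(g,r)\,Y^{\rm L}(-g,r)\le e^{o(t^2)}\big(Y^{\rm R}(g,r)\,Y^{\rm R}(-g,r)+1\big).\tag{A.4}$$

*Step 3: log-concavity.* We use [16, Theorem 1.2]. It states that if $f_1,\dots,f_4:\mathbb Z^d\to[0,\infty)$ satisfy

$$f_1(x)f_2(y)\le f_3\big(\lfloor\tfrac{x+y}2\rfloor\big)f_4\big(\lceil\tfrac{x+y}2\rceil\big)\qquad\text{for all }x,y,$$

then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

Impose the constraints only on a dyadic grid of times, and use the heights at those times as coordinates. Apart from the boundary constraints, the weight of a configuration is a product of log-concave functions of differences of two heights. These are the indicators in (A.1) and the transition weights of the walks. The latter are log-concave as convolutions of two Poisson weights.

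Suppose such a difference equals $d$ in $x$ and $d'$ in $y$. In the two rounded midpoints it then equals $\lfloor(d+d')/2\rfloor$ and $\lceil(d+d')/2\rceil$, in some order. So each factor satisfies the hypothesis. Moreover, if $x$ is within $r$ of $g$ at the boundary and $y$ is within $r$ of $-g$, both midpoints are within $r+1$ of zero there. Refining the grid gives, by right-continuity,

$$Y(g,r)\,Y(-g,r)\le Y(0,r+1)^2 .\tag{A.5}$$

*Step 4: closing the boundary.* Let $r$ be an integer, and take a history counted by $Y(0,r)$. By (A.1), $h_i$ is nondecreasing in $i$ up to $i=l$ and nondecreasing afterwards. Write

$$h=(h-r)_++\min(h,r).$$

Each jump of $h$ is a jump of exactly one summand. The first summand satisfies (A.1) and vanishes at bonds $0$ and $M$, so it is a history of the open chain.

The second summand takes values in $[-r,r]$. It is determined by its $2r$ superlevel sets, each of which is empty or an interval containing $l$. At any moment it therefore has at most $8r$ possible jumps, each of weight at most $\frac12$. Such histories have mass at most $e^{4rt}$. Thus

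$$Y^{\rm R}(0,r)\le e^{4rt}\,Y^{\rm R}.\tag{A.6}$$

Since $Y^{\rm R}\ge1$, inequalities (A.3)–(A.6) give $\log\mathcal Z_N\le2\log Y^{\rm R}+24\delta t^2+o(t^2)$ in probability. This proves (a).

For (b), view $\mathcal Z_\infty$ as the mass of $N_f$ nonintersecting magnon paths that return to their starting sites. Let $\Lambda$ be the block $B$ enlarged by $\lceil4t\rceil$ sites on each side. The paths of one magnon that leave $\Lambda$ have mass at most $\sum_{j\ge4t}t^j/j!\le e^{-t}$.

Sum over the set $A$ of magnons that leave $\Lambda$, and drop all constraints involving them. This gives

$$\mathcal Z_\infty\le\sum_{A\subset B}e^{-t|A|}\det(e^{tJ_\Lambda})_{B\setminus A}\le2^{N_f}\det(e^{tJ_\Lambda})_B ,$$

where subscripts denote principal submatrices. The second inequality follows from eigenvalue interlacing and $e^{tJ_\Lambda}\ge e^{-t}$. Closing $\Lambda$ into a ring only adds histories, which proves (b). ∎

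## Appendix B. Lifshitz tail

We prove Lemma 1. Let $P_x$ be the monic characteristic polynomial of $J_x$. The ratios $r_x=P_x(1)/P_{x-1}(1)$ satisfy $r_1=1$ and $r_{x+1}=1-a_x^2/r_x$, so $r_x\ge\frac12$. Upper semicontinuity of the logarithm gives $U^1(1)\ge-\log2$. Hence $\gamma(1)\ge-\mathbb E\log\Delta_i>0$.

For the lower bound in (6), assume that $w>0$ and cut the chain into groups of $R+1$ sites. With probability $w^{R-1}$, the first $R$ sites of a group are joined by couplings equal to $1$. They then carry a vector with Rayleigh quotient $\cos\frac\pi{R+1}$. Vectors from different groups are orthogonal and are not coupled by $J_M$. The min–max principle gives

$$\nu\Big[\cos\frac{\pi}{R+1},\,1\Big]\ge\frac{w^{R-1}}{R+1}.$$

Taking $R=\lceil\pi/\sqrt{2\varepsilon}\rceil$ gives the lower bound.

For the upper bound, set $\psi_0=\psi_{M+1}=0$ and $\Delta_0=\Delta_M=0$ in this paragraph and the next. Then

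$$\langle\psi,(1-J_M)\psi\rangle=\sum_{i=0}^M\Big(\frac{\Delta_i}2(\psi_i-\psi_{i+1})^2+\frac{1-\Delta_i}2(\psi_i^2+\psi_{i+1}^2)\Big).$$

Choose an integer $K\ge2$ with $w_K=\mathbb P(\Delta_1>1-1/K)<1$. Cut the chain at the bonds with $\Delta_i\le1-1/K$. The form is at least a sum over the resulting clusters, where a cluster with sites $1,\dots,R$ contributes

$$\Big(1-\frac1K\Big)\Big(\frac12\sum_{i=1}^{R-1}(\psi_i-\psi_{i+1})^2+\frac{\psi_1^2+\psi_R^2}{2K}\Big).$$

The second factor is the Dirichlet energy of $\psi$ extended linearly to zero over $K$ steps on each side. It is therefore at least $(1-\cos\frac\pi{R+2K-1})\sum_{i=1}^R\psi_i^2$. So only clusters of size at least some $R_\varepsilon\sim\pi\sqrt{(1-1/K)/(2\varepsilon)}$ can contribute eigenvalues at most $\varepsilon$, and each contributes at most $R$ of them. Consequently

$$\nu[1-\varepsilon,1]\le\sum_{R\ge R_\varepsilon}R\,w_K^{R-1}.\tag{B.1}$$

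Let $\varepsilon\downarrow0$ and then $K\to\infty$. Since $w_K\downarrow w$, this proves (6). ∎

## Appendix C. Hankel determinants and the open chain

**Proposition C.** *If $2l/t\to p$ and $2M/t\to L=p+q$, then almost surely the determinant (A.2) satisfies $t^{-2}\log Y_l\to\frac12\mathcal F(p,q)$.*

The proof uses trial polynomials, as in the theory of discrete orthogonal polynomials [22].

*Proof.* We work on the almost sure event on which the eigenvalue counting measures converge to $\nu$ and $x^{-1}\sum_{i\le x}\log a_i\to\log\bar a$.

Let $\mu$ be the spectral measure of $J_M$ at the first basis vector $e_1$. We have $P_x(J_M)e_1=a_1\cdots a_x\,e_{x+1}$ for $x<M$, and $P_M(J_M)=0$. Since $Y_i$ is the Gram determinant of the vectors $e^{tJ_M/2}e_j$ with $j\le i$,

$$\frac{Y_{i+1}}{Y_i}=\frac1{(a_1\cdots a_i)^2}\ \min_{T\text{ monic},\ \deg T=i}\ \int T^2e^{tE}\,d\mu .\tag{C.1}$$

These ratios lie in $[e^{-t},e^t]$, and $Y_0=Y_M=1$.

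Fix $\varepsilon>0$. We claim that whenever $2i/t\to y\in(0,L)$,

$$\limsup\frac1t\log\frac{Y_{i+1}}{Y_i}\le G_\varepsilon'(y-)+\varepsilon L .\tag{C.2}$$

Take $0<y'<y$. Let $u=y'+v$ be the continuous maximizer (12) for $G_\varepsilon(y')$, with multiplier $\lambda$. Divide $[-1,1]$ into short intervals $I_\alpha$ and put $u_\alpha=\sup_{I_\alpha}u$. Set $x_\alpha=M$ if $u_\alpha=L$, and $x_\alpha=\lfloor u_\alpha t/2\rfloor$ otherwise.

Let $I'_\alpha$ be the $\eta$-neighbourhood of $I_\alpha$. Let $T_\alpha$ be the monic polynomial whose zeros are the zeros of $P_{x_\alpha}$ in $I'_\alpha$, and put $T=\prod_\alpha T_\alpha$. The zero counting measure of $T$, multiplied by $2/t$, converges to $\tilde u\,\nu$, where $\tilde u=\sum_\alpha u_\alpha\mathbf 1_{I'_\alpha}$.

Choose the intervals short and then $\eta$ small. Then $\tilde u\le2L$, and $\tilde u$ is arbitrarily close to $u$ in $L^1(\nu)$. Given $\zeta>0$, we may therefore assume that $\deg T<i$ for large $t$ and, by (5), that $|U^{\tilde u}-U^u|\le\zeta$ on $[-1,1]$.

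On $I_\alpha$ write

$$T=P_{x_\alpha}\,\frac{\prod_{\beta\ne\alpha}T_\beta}{P_{x_\alpha}/T_\alpha}.$$

The zeros of the denominator are at distance at least $\eta$ from $I_\alpha$, so its normalized logarithm converges uniformly there. For the numerator we need only an upper bound. It follows by replacing $\log|\cdot|$ with $\log\max(|\cdot|,\eta')$, passing to the limit, and letting $\eta'\downarrow0$ as in Section 2.2. Uniformly on $I_\alpha$ we obtain

$$T^2\le P_{x_\alpha}^2\exp\big(t\,[U^{\tilde u}-u_\alpha(\gamma+\log\bar a)]+o(t)\big).$$

If $u_\alpha=L$, then $P_{x_\alpha}$ vanishes on the support of $\mu$, and $I_\alpha$ contributes nothing to the integral in (C.1).

Otherwise $\int P_{x_\alpha}^2d\mu=\exp(tu_\alpha\log\bar a+o(t))$. In this case $u<L$ on $I_\alpha$, so (12) gives $\Phi\le(\gamma+\varepsilon)v$ there. Using $u_\alpha\ge u$ and $\gamma\ge0$, we find on $I_\alpha$

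$$E+U^{\tilde u}-u_\alpha\gamma\le\Phi-\gamma v+\lambda+y'\log\bar a+\zeta\le\lambda+\varepsilon L+y'\log\bar a+\zeta .$$

Now use $E^{i-\deg T}T$ as the trial polynomial in (C.1). Since $|E|\le1$, the left side of (C.2) is at most $\lambda+\varepsilon L+(y-y')|\log\bar a|+\zeta$. Let $\zeta\downarrow0$ and $y'\uparrow y$. Then $\lambda\to G'_\varepsilon(y-)$, which proves (C.2).

Sum the logarithms of the ratios over $i<l$, and separately over $l\le i<M$. We have $Y_0=Y_M=1$ and $G_\varepsilon(0)=G_\varepsilon(L)=0$. So (C.2) and the reverse Fatou lemma give

$$\limsup\frac{2\log Y_l}{t^2}\le G_\varepsilon(p)+\varepsilon L^2,\qquad \limsup\frac{-2\log Y_l}{t^2}\le-G_\varepsilon(p)+\varepsilon L^2 .$$

Letting $\varepsilon\downarrow0$ completes the proof. ∎

## References

1. N. M. Bogoliubov, *XX0 Heisenberg chain and random walks*, J. Math. Sci. 138 (2006), 5636–5643.
2. D. Pérez-García and M. Tierz, *Mapping between the Heisenberg XX spin chain and low-energy QCD*, Phys. Rev. X 4 (2014), 021050.
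3. D. J. Gross and E. Witten, *Possible third-order phase transition in the large-N lattice gauge theory*, Phys. Rev. D 21 (1980), 446–453.
4. S. R. Wadia, *N = ∞ phase transition in a class of exactly soluble model lattice gauge theories*, Phys. Lett. B 93 (1980), 403–410.
5. M. Saeedian and A. Zahabi, *Phase structure of XX0 spin chain and nonintersecting Brownian motion*, arXiv:1612.03463.
6. J. Baik and Z. Liu, *Discrete Toeplitz/Hankel determinants and the width of non-intersecting processes*, arXiv:1212.4467.
7. S. Jain, S. Minwalla, T. Sharma, T. Takimi, S. R. Wadia and S. Yokoyama, *Phases of large N vector Chern–Simons theories on S² × S¹*, arXiv:1301.6169.
8. J. S. Pallister, D. M. Gangardt and A. G. Abanov, *Limit shape phase transitions: a merger of arctic circles*, arXiv:2203.05269.
9. R. B. Griffiths, *Nonanalytic behavior above the critical point in a random Ising ferromagnet*, Phys. Rev. Lett. 23 (1969), 17–19.
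10. B. M. McCoy and T. T. Wu, *Theory of a two-dimensional Ising model with random impurities. I*, Phys. Rev. 176 (1968), 631–643.
11. Q. Moulard and F. Toninelli, *Dimers with layered disorder*, arXiv:2507.11964.
12. P. Deift and K. T.-R. McLaughlin, *A continuum limit of the Toda lattice*, Mem. Amer. Math. Soc. 131 (1998), no. 624.
13. A. Kuijlaars and A. Tovbis, *On minimal energy solutions to certain classes of integral equations related to soliton gases for integrable systems*, arXiv:2101.03964.
14. A. Aggarwal, *Effective velocities in the Toda lattice*, arXiv:2503.11407.
15. A. Aggarwal and M. Nicoletti, *Hydrodynamic limit of the Toda lattice*, arXiv:2611.23805.
16. D. Halikias, B. Klartag and B. A. Slomka, *Discrete variants of Brunn–Minkowski type inequalities*, arXiv:1911.04392.
17. G. Alessandrini and V. Nesi, *Univalent σ-harmonic mappings*, Arch. Ration. Mech. Anal. 158 (2001), 155–171.
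18. G. Teschl, *Jacobi Operators and Completely Integrable Nonlinear Lattices*, Amer. Math. Soc., 2000.
19. C. Bocker-Neto and M. Viana, *Continuity of Lyapunov exponents for random 2D matrices*, arXiv:1012.0872.
20. L. Pastur and A. Figotin, *Spectra of Random and Almost-Periodic Operators*, Springer, 1992.
21. E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.
22. E. A. Rakhmanov, *Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable*, Sb. Math. 187 (1996), 1213–1228.
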